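# Black-Box Treatment Effect Estimation with an Unknown Dependency Graph: Sharp Conditions for the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ identically distributed observations of covariates, a binary treatment satisfying positivity, and a bounded outcome. Their dependency graph is unknown, apart from a bound $d\ge2$ on the size of its neighborhoods. Let $N=n/d$. We are given learners for the outcome regression and the propensity score. We know only that their root mean squared errors on random subsamples of size $m\le N$ are $O(m^{-\alpha})$ and $O(m^{-\beta})$, for given $\alpha,\beta\in(0,1/2)$.

If the graph is known, the usual product condition $\alpha+\beta\ge1/2$ suffices to estimate a treatment-specific mean at rate $N^{-1/2}$. We prove that when the graph is unknown, this rate can be guaranteed for all such learners if and only if $\alpha+\beta-\alpha\beta\ge1/2$. For equal exponents, the familiar $1/4$ becomes $1-1/\sqrt2\approx0.293$. If the learning rates are promised only for unspecified members of a library of fixed size, the condition is $(\alpha+\beta)/(1+\max(\alpha,\beta))\ge1/2$, and $1/4$ becomes $1/3$.

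Below these thresholds we determine the minimax rate for worst-case learners up to a factor $\sqrt{\log N}$. Strictly above them our estimators are asymptotically linear, which yields Wald intervals when $d$ is fixed and the variance is nondegenerate.

## 1 Introduction

It helps to begin with independent and identically distributed (i.i.d.) data. To estimate a treatment effect, one fits an outcome regression and a propensity score on part of the sample and averages the estimated influence function over the rest. If the fits converge at rates $n^{-\alpha}$ and $n^{-\beta}$, the estimator is asymptotically linear as soon as $\alpha+\beta>1/2$ [Chernozhukov et al., 2018]. Nothing else about the learners needs to be known. When only error bounds for the fits are available, the product rate cannot be improved [Balakrishnan et al., 2023; Jin and Syrgkanis, 2024].

Davies and van der Laan [2014] sought inference for such estimators when the observations are dependent in a poorly understood way. Their Sieve Plateau method estimates the variance from a collection of candidate dependence structures. They applied it to an average treatment effect whose nuisance functions were fitted by Super Learner [van der Laan et al., 2007]. The method presupposes that the estimator remains asymptotically linear. We determine when that premise can be secured from learning rates and a bound on neighborhood size alone. The difficulty is that an analyst who does not know the graph cannot keep a unit's neighbors out of its training set, so the fit may reproduce part of that unit's noise.

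Existing forms of cross-fitting for dependent data build the folds from the dependence structure. See Chiang et al. [2022] for multiway clustering, and Emmenegger et al. [2022] and Gradina [2026] for networks. Other work restricts the learner. Theorem 2 of Davies and van der Laan [2014] uses an entropy condition. Cao and Leung [2025], extending Chen et al. [2022], assume that resampling a neighborhood changes the fit by $o(n^{-1/2})$. They verify this for bagged learners with subsamples of size $o(\sqrt n)$. At that size, exponents below $1/2$ no longer deliver the product condition.

Balkus et al. [2026] argue that ordinary random folds remain adequate under dependence. Their general theorem centers the empirical process at the conditional law of the evaluation fold given the training fold. The difference between that law and the marginal law is thus left in the bias term. Our lower bound shows that the product condition does not control the resulting error, for cross-fitting or for any other procedure. This differs from impossibility results for variance estimation, such as Kojevnikov and Song [2021]. Here the point estimate converges at a polynomially slower rate, even if every unit has just one neighbor.

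Our estimator trains each learner on many disjoint folds and takes a trimmed mean of the predictions. Adding folds dilutes the effect of a unit's neighbors but makes each fit less accurate. Using two different numbers of folds in different terms of the estimating equation balances these errors optimally. The aggregation step follows the sample-and-aggregate idea from differential privacy [Nissim et al., 2007; Dwork and Feldman, 2018]. Using separate nuisance fits within one estimator has a precedent in Newey and Robins [2018].

Section 2 states the problem, section 3 constructs the estimators, and section 4 gives the upper and lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

**Notation conventions.** A subscript $0$ marks a true quantity. We write $P_nf=n^{-1}\sum_if(O_i)$ and $\|f\|_n^2=P_nf^2$. The constants $c,C>0$ may change from line to line. In Theorems 1 and 2 and their proofs, they depend only on the quantities $\alpha,\beta,\epsilon,C_0,J$ defined below. Limits there are taken as $N\to\infty$, uniformly in everything else.

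## 2 Target Parameter

We observe $O_i=(W_i,A_i,Y_i)$, $i=1,\dots,n$, with $A_i\in\{0,1\}$ and $Y_i\in[0,1]$. The joint law is $P_0^n$, and each $O_i$ has law $P_0$. Define
$$Q_0(w)=\mathbb E[Y\mid A=1,W=w],\qquad g_0(w)=P_0(A=1\mid W=w),$$
and assume $g_0\ge\epsilon$ for a known $\epsilon\in(0,1/4]$. The target and its influence function are
$$\psi_0=\mathbb E\,Q_0(W),\qquad D(O)=\frac{A}{g_0(W)}\{Y-Q_0(W)\}+Q_0(W)-\psi_0 .$$
The average treatment effect (ATE) is a difference of two such parameters. Our upper bounds cover it when the assumptions hold in both arms. In our lower bound, $\psi_0$ equals the ATE.

We assume $P_0^n$ has a *dependency graph*. This is a graph on $\{1,\dots,n\}$ such that any two disjoint vertex sets with no edge between them index independent collections of observations. Let $\Omega_i$ consist of $i$ and its neighbors. The analyst knows an integer $d\ge\max_i|\Omega_i|$ and nothing else about the graph. The effective sample size is $N=n/d$, and $P_nD=O_P(N^{-1/2})$. We allow $d$ to grow with $n$.

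A *learner* is a measurable map from finite samples to functions of $w$. These functions take values in $[0,1]$ for an outcome learner and in $[\epsilon,1]$ for a propensity learner. Fix $C_0\ge1$. A learner of $f_0\in\{Q_0,g_0\}$ *has exponent $\alpha$* if its fit $\hat f_m$ on $m$ observations, drawn at random without replacement, satisfies
$$\mathbb E\int(\hat f_m-f_0)^2\,dP_0\le C_0\,m^{-2\alpha}\qquad\text{for all }1\le m\le N. \tag{1}$$

Condition (1) concerns prediction at a fresh covariate value. It says nothing about predictions at neighbors of the training points. The subsamples in (1) are only mildly dependent. For such a subsample $I$, the expected number of pairs $(i,j)\in I^2$ with $j\in\Omega_i$ is at most $m+m(m-1)(d-1)/(n-1)\le2m$. Hence every square integrable $f$ satisfies
$$\mathbb E\Big\{\frac1m\sum_{i\in I}f(O_i)-P_0f\Big\}^2\le\frac2m\operatorname{Var}f(O). \tag{2}$$

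A *library* $\mathcal L$ of size $J$ consists of $J$ outcome learners and $J$ propensity learners. Fix $\alpha,\beta\in(0,1/2)$. The model $\mathcal M(\mathcal L)$ contains every $P_0^n$ as above under which some outcome learner in $\mathcal L$ has exponent $\alpha$ and some propensity learner has exponent $\beta$. When $J=1$, the analyst knows which learners to trust. The case $J\ge2$ is the setting of Super Learner. Put $\gamma=\max(\alpha,\beta)$ and
$$\rho_1=\alpha+\beta-\alpha\beta,\qquad \rho_J=\frac{\alpha+\beta}{1+\gamma}\quad(J\ge2).$$
Then $\rho_2<\rho_1<\alpha+\beta$.

For comparison, suppose the graph is known and $J=1$. Form $2d$ random folds and fit both learners on each. For unit $i$, average the usual doubly robust summand over the folds that miss $\Omega_i$, of which there are at least $d$. Conditionally on one fold, the units that use it keep their joint law. The usual conditional mean and variance bounds therefore apply fold by fold, giving a remainder $O_P(N^{-\alpha-\beta})+o_P(N^{-1/2})$.

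## 3 Two-Resolution Estimators

Let $h$ be an integer with $8\le h\le N/16$, and put $L=hd$ and $K=16L$. For $v\in\mathbb R^K$ with order statistics $v_{(1)}\le\dots\le v_{(K)}$, define the interquartile mean and a trimmed range by
$$T(v)=\frac1{8L}\sum_{j=4L+1}^{12L}v_{(j)},\qquad S(v)=v_{(15L+1)}-v_{(L)} .$$

**Aggregate each learner.**

1. Draw $K$ disjoint folds of size $\lfloor n/K\rfloor$ at random. Train the learner on each fold alone, obtaining $f_1,\dots,f_K$.

2. The *aggregate at level $h$* is $F(w)=T(f_1(w),\dots,f_K(w))$. Its *spread* is $s=\|S(f_1,\dots,f_K)\|_n$.

**Choose a fine and a coarse fit of each nuisance function.**

3. If $J=1$, let $Q^f$ and $g^f$ be the aggregates at level $8$. Let $Q^c$ be the outcome aggregate at level $\lceil8N^{\beta}\rceil$, and let $g^c$ be the propensity aggregate at level $\lceil8N^{\alpha}\rceil$.

4. If $J\ge2$, aggregate every learner at level $\lceil8N^{\gamma/(1+\gamma)}\rceil$. Let $Q^f=Q^c$ be the outcome aggregate minimizing $P_nA(Y-F)^2+s^2$. Let $g^f=g^c$ be the propensity aggregate minimizing $P_n(A-F)^2+s^2$.

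**Combine the fits.**

5. Evaluate on the whole sample:
$$\psi_n=P_n\Big[Q^c+\frac A{g^f}(Q^f-Q^c)+\frac A{g^c}(Y-Q^f)\Big]. \tag{3}$$

To see the purpose of (3), write $H_0=A/g_0$, $H^f=A/g^f$ and $H^c=A/g^c$. Expanding gives the identity
$$
\begin{aligned}
\psi_n-\psi_0-P_nD={}&P_n(1-H_0)(Q^c-Q_0)+P_n(H^c-H_0)(Y-Q_0)\\
&+P_n(H^f-H^c)(Q^f-Q_0)-P_n(H^f-H_0)(Q^c-Q_0).
\end{aligned}\tag{4}
$$
Noise multiplies only the coarse fits, on which neighbors have little effect. Each product of errors contains the error of a fine fit.

For example, a propensity aggregate at level $h$ has error $(h/N)^\beta$, and a unit's neighbors can move it by about a fraction $1/h$ of that error. Apart from terms of order $o_P(N^{-1/2})$, the second and third terms of (4) then have total size $(h/N)^\beta(h^{-1}+N^{-\alpha})$. This is smallest at $h\asymp N^\alpha$, where it has order $N^{-\rho_1}$.

## 4 Supporting Theory

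Theorem 1 holds for arbitrary learners, with no entropy or stability assumption. Theorem 2 shows that its exponents are optimal.

**Theorem 1.** *Fix $\alpha,\beta\in(0,1/2)$ and $J\ge1$. Uniformly over libraries $\mathcal L$ of size $J$ and over $P_0^n\in\mathcal M(\mathcal L)$,*
$$\psi_n-\psi_0=P_nD+O_P(N^{-\rho_J})+o_P(N^{-1/2}).$$

**Theorem 2.** *Fix $\alpha,\beta\in(0,1/2)$ and $J\ge1$. There are $c>0$ and $N_0$ with the following property. Whenever $d\ge2$ and $N\ge N_0$, there are a finite covariate space and a library $\mathcal L$ of size $J$ such that every estimator $\hat\psi$ satisfies*
$$\sup_{P_0^n\in\mathcal M(\mathcal L)}P_0^n\Big(|\hat\psi-\psi_0|\ge\frac{c\,N^{-\rho_J}}{\sqrt{\log N}}\Big)\ge\frac13 .$$

Together, the theorems show that the rate $N^{-1/2}$ can be guaranteed for all libraries of size $J$ exactly when $\rho_J\ge1/2$. When $\rho_J<1/2$, the minimax rate for the worst library is $N^{-\rho_J}$, up to a factor $\sqrt{\log N}$.

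| Setting | Exponent of the remainder | Threshold when $\alpha=\beta$ |
|---|---|---|
| Known graph, $J=1$ | $\alpha+\beta$ | $1/4$ |
| Unknown graph, $J=1$ | $\alpha+\beta-\alpha\beta$ | $1-1/\sqrt2$ |
| Unknown graph, $J\ge2$ | $(\alpha+\beta)/(1+\gamma)$ | $1/3$ |

The estimator in Theorem 2 may be randomized, may know the library completely, and may run the learners on any inputs. For $d=2$ the graph is a matching. The learners in the proof satisfy (1) under every admissible graph with the marginals used there, including the empty graph. The loss therefore does not come from learners that break down under dependence.

The proof compares two mixtures over functions with many small bumps, in the manner of Robins et al. [2009]. The two mixtures differ in whether the bumps of $Q_0$ and $g_0$ are aligned. With i.i.d. data, alignment shows up in correlations between units with similar covariates. We construct hidden pairs that cancel this evidence in the entire law of the sample.

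Finally, Theorem 1 supplies the expansion needed for variance estimation. Let $\hat D_i$ be $D(O_i)$ with $(Q^c,g^c,\psi_n)$ in place of $(Q_0,g_0,\psi_0)$. Identify a graph $\tau$ with the set of ordered pairs $(i,j)$ that are equal or adjacent. For any set $E$ of ordered pairs, let $V_n(E)=n^{-1}\sum_{(i,j)\in E}\hat D_i\hat D_j$.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\rho_J>1/2$, that $d$ is fixed, and that $\sigma_{0n}^2=n\operatorname{Var}(P_nD)$ is bounded away from zero.*

1. *The interval $\psi_n\pm1.96\,(d\,P_n\hat D^2/n)^{1/2}$ has asymptotic coverage at least $0.95$.*

2. *Suppose we are also given a finite sieve $\mathcal T$ of graphs with neighborhoods of size at most $d$. Assume $\log|\mathcal T|=o(n)$ and that $\mathcal T$ contains a dependency graph. Let $\tau_n$ minimize $\max_{\tau'\in\mathcal T}|V_n(\tau'\setminus\tau)|$ over $\tau\in\mathcal T$. Then $V_n(\tau_n)-\sigma_{0n}^2\to0$ in probability, and the coverage of $\psi_n\pm1.96\,(|V_n(\tau_n)|/n)^{1/2}$ tends to $0.95$.*

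Part 1 uses the degree bound in the spirit of Aronow et al. [2016]. Part 2 is a plateau rule based on pairwise comparisons, as in Goldenshluger and Lepski [2011]. It needs neither positive covariances nor an entropy bound on the nuisance fits.

## 5 Discussion and Future Directions

Ignorance of the dependence structure affects more than the standard error. Suppose both learners have exponent $0.27$ and the units are dependent only in pairs. An analyst who knows the pairs can estimate the treatment effect at rate $n^{-1/2}$. For suitable such learners, an analyst who does not know the pairs cannot do so by any method.

The lower bound is a worst-case statement. Its learners are constructed for the purpose and depend on $N$, and its graph is completely unknown apart from the degree bound. A learner known to be stable, or a known time ordering with short lags, can restore the usual product condition. It would be useful to know which kinds of partial knowledge of the graph do so.

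The upper bounds require identical marginals, exact independence outside the graph, and known values of $d$, $\alpha$ and $\beta$. They also require (1) on subsamples of the actual data. We have not treated mixing processes or adaptation to unknown exponents, and we have not studied finite-sample performance. The factor $\sqrt{\log N}$ between the bounds remains.

## APPENDIX A. Proof of Theorem 1

### A.1 Order statistics

Let $q_t(v)$ be the $t$-th largest of $|v_1|,\dots,|v_K|$, with $q_t(v)=0$ for $t>K$. We have $|v_{(j)}|\le q_t(v)$ whenever $t\le j\le K+1-t$. Also, all but at most $2L-2$ coordinates of $v$ lie within $S(v)$ of $T(v)$. Therefore
$$|T(v)|\le q_{2L}(v)\le|T(v)|+S(v),\qquad S(v)\le2q_L(v). \tag{5}$$

Suppose $v'$ differs from $v$ in at most $2d$ coordinates. Then $q_{t+2d}(v)\le q_t(v')$ for all $t$, and $v_{(j-2d)}\le v'_{(j)}\le v_{(j+2d)}$ for $4L<j\le12L$. Shifting the window of summation in $T$ by $2d$ places removes $2d$ terms and adds $2d$ terms. All terms involved are bounded in absolute value by $q_{4L-2d}(v)$. Hence
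$$|T(v')|\le q_{4L-2d}(v),\qquad|T(v')-T(v)|\le\frac{q_{4L-2d}(v)}{2h}. \tag{6}$$

Fix a learner of $f_0$ and a level $h$. Define
$$e(w)=\big(f_k(w)-f_0(w)\big)_{k\le K}\in[-1,1]^K,\qquad \delta=T(e)=F-f_0,$$
$$R=\|q_{2L}(e)\|_n,\qquad\bar R=\|q_L(e)\|_n .$$
By (5),
$$\|\delta\|_n\le R\le\|\delta\|_n+s,\qquad R\le\bar R,\qquad s\le2\bar R. \tag{7}$$

**Lemma 1.** *If the learner has exponent $\alpha$, then $\mathbb E\bar R^2\le C(h/N)^{2\alpha}$.*

*Proof.* At most $d$ folds meet $\Omega_i$. Thus
$$(L-d)\,q_L(e(W_i))^2\le\sum_{k:\ \text{fold }k\text{ misses }\Omega_i}e_k(W_i)^2 .$$
Given the fold assignment, each function $e_k$ on the right is independent of $W_i$. Its term therefore has the same conditional expectation as $\int e_k^2\,dP_0$. Extend the sum of these integrals to all $k$ and average over the assignment. By (1), the result is at most $KC_0m^{-2\alpha}$, where $m=\lfloor n/K\rfloor\ge N/(32h)$. Finally, $K/(L-d)\le32$. ∎

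### A.2 The effect of unknown neighbors

Call $\varphi(o,t)$, defined for $t\in[-1,1]$, a *score* if it has the following properties:

- $\varphi(o,0)=0$;
- $\varphi$ is $\Lambda$-Lipschitz in $t$;
- $\int\varphi(o,t(w))\,dP_0(o)=0$ for every measurable $t(\cdot)$ with values in $[-1,1]$.

The next lemma makes no assumption about the accuracy of the learner. Its last step is a leave-two-out covariance calculation of the kind used by Chen et al. [2022] and Cao and Leung [2025].

**Lemma 2.** *For any learner, any score and any $\lambda\ge\sqrt{h/N}$,*
$$\mathbb E\Big[I\{R\le\lambda\}\,\{P_n\varphi(O,\delta(W))\}^2\Big]\le C\Lambda^2\lambda^2\Big(\frac1N+\frac1{h^2}\Big).$$

*Proof.* Condition on the fold assignment throughout. For a set $U$ of at most $2d$ units, obtain $e^U$ from $e$ by setting to zero the coordinates of all folds that meet $U$. Define
$$G^U=\min_{j=0,1,2,\dots}\Big\{\frac jL+\frac1{n\lambda^2}\sum_{l\notin U}q_{2L+j}\big(e^U(W_l)\big)^2\Big\}.$$
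Both $G^U$ and the function $e^U$ are determined by $(O_l:l\notin U)$.

Zeroing coordinates and dropping terms can only decrease the objective, so $G^U\le G^\emptyset$. If $j$ attains $G^U$, use $j+2d$ in the definition of $G^\emptyset$. Since $n\lambda^2\ge hd$, this gives
$$0\le G^\emptyset-G^U\le\frac{2d}L+\frac{2d}{n\lambda^2}\le\frac4h. \tag{8}$$

Let $\chi(x)=\min\{1,(3-2x)_+\}$, which is 2-Lipschitz, and put
$$Z_i^U=\chi(G^U)\,\varphi\big(O_i,T(e^U(W_i))\big).$$
On $\{R\le\lambda\}$ we have $G^\emptyset\le1$, so $P_n\varphi(O,\delta(W))=n^{-1}\sum_iZ_i^\emptyset$. It suffices to bound the second moment of this average.

We first construct an envelope common to all $U$. If $\chi(G^U)>0$, the minimizing $j$ is less than $3L/2$. Because $h\ge8$, we then have $2L+j+2d\le4L-2d$. Consequently
$$\sum_{l=1}^nq_{4L-2d}(e(W_l))^2\le2d+\sum_{l\notin U}q_{2L+j}(e^U(W_l))^2\le2d+\tfrac32n\lambda^2\le2n\lambda^2 .$$
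Let $\omega_i=q_{4L-2d}(e(W_i))$ on the event that the left side is at most $2n\lambda^2$, and let $\omega_i=0$ otherwise. Off that event, every $Z_i^U$ vanishes. By (6) and (8), for all $i$ and $U$,
$$\sum_l\omega_l^2\le2n\lambda^2,\qquad|Z_i^U|\le\Lambda\omega_i,\qquad|Z_i^U-Z_i^\emptyset|\le9\Lambda\omega_i/h. \tag{9}$$
Write $Z_i=Z_i^{\Omega_i}$. By (9), the averages of $Z_i^\emptyset$ and $Z_i$ differ by at most $9\sqrt2\,\Lambda\lambda/h$.

Whenever $\Omega_i\subseteq U$, the dependency graph and the definition of a score give
$$\mathbb E\big[Z_i^U\mid(O_l:l\notin\Omega_i)\big]=0. \tag{10}$$
Take $j\notin\Omega_i$ and $U=\Omega_i\cup\Omega_j$. The variable $Z_j^U$ depends only on $O_j$ and $(O_l:l\notin U)$, and all of these indices lie outside $\Omega_i$. So (10) gives $\mathbb EZ_iZ_j^U=\mathbb EZ_i^UZ_j^U=0$. By symmetry, $\mathbb EZ_i^UZ_j=0$. It follows that
$$\mathbb EZ_iZ_j=\mathbb E(Z_i-Z_i^U)(Z_j-Z_j^U)\le(18\Lambda/h)^2\,\mathbb E\omega_i\omega_j .$$
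For $j\in\Omega_i$, use $|Z_iZ_j|\le\Lambda^2(\omega_i^2+\omega_j^2)/2$. Summing over all pairs and applying (9),
$$\mathbb E\Big(\frac1n\sum_iZ_i\Big)^2\le2\Lambda^2\lambda^2\Big(\frac dn+\frac{18^2}{h^2}\Big).\qquad∎$$

The first two terms of (4) have the form treated in Lemma 2, with the scores
$$\varphi_1(O,t)=(1-H_0)\,t,\qquad\varphi_2(O,t)=A(Y-Q_0)\Big\{\frac1{\max(\epsilon,g_0+t)}-\frac1{g_0}\Big\}.$$
Their Lipschitz constants are at most $\epsilon^{-2}$.

### A.3 The case $J=1$

By Lemma 1 and (7),
$$\|Q^f-Q_0\|_n=O_P(N^{-\alpha}),\qquad\|Q^c-Q_0\|_n=O_P(N^{-\alpha(1-\beta)}),$$
$$\|H^f-H_0\|_n=O_P(N^{-\beta}),\qquad\|H^c-H_0\|_n=O_P(N^{-\beta(1-\alpha)}).$$
By the Cauchy–Schwarz inequality, the last two terms of (4) are $O_P(N^{-\rho_1})$.

For the first term, apply Lemma 2 with $h=\lceil8N^\beta\rceil$ and $\lambda=M(h/N)^\alpha$, where $M\ge1$. This choice is admissible because $\alpha<1/2$. Lemma 1 gives $P(R>\lambda)\le C/M^2$. The first term is therefore
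$$O_P\big\{N^{-\alpha(1-\beta)}(N^{-1/2}+N^{-\beta})\big\}=o_P(N^{-1/2})+O_P(N^{-\rho_1}).$$
The second term is handled in the same way, with $\alpha$ and $\beta$ exchanged.

### A.4 The case $J\ge2$

Here $h=\lceil8N^{\gamma/(1+\gamma)}\rceil$. Put $r_Q=(h/N)^\alpha$ and $r_g=(h/N)^\beta$. Both are at least $\sqrt{h/N}$, and both are at least $(h/N)^\gamma\ge1/h$.

Index the outcome learners by $j$. Subtracting $P_nA(Y-Q_0)^2$ from the criterion in step 4 leaves
$$\mathcal C_j=P_ng_0\delta_j^2+s_j^2+P_n\varphi_3(O,\delta_j),\qquad\varphi_3(O,t)=(A-g_0)t^2-2A(Y-Q_0)t,$$
and $\varphi_3$ is a score. By (7),
$$\tfrac\epsilon2R_j^2\le P_ng_0\delta_j^2+s_j^2\le5\bar R_j^2 .$$

Let $\lambda_p=2^pMr_Q$ for $p=0,1,\dots$, where $M\ge1$. By Lemma 2 and Markov's inequality,
$$P\big(R_j\le\lambda_p,\ |P_n\varphi_3(O,\delta_j)|>\epsilon\lambda_p^2/16\big)\le C4^{-p}M^{-2}.$$
Sum over $p$ and $j$, and for each $j$ use the smallest $\lambda_p\ge R_j$. With probability at least $1-C/M^2$,
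$$|P_n\varphi_3(O,\delta_j)|\le\tfrac\epsilon4R_j^2+M^2r_Q^2\qquad\text{for all }j .$$
Let $\hat\jmath$ be the selected learner, and let $j^*$ be one with exponent $\alpha$. On this event,
$$\tfrac\epsilon4R_{\hat\jmath}^2-M^2r_Q^2\le\mathcal C_{\hat\jmath}\le\mathcal C_{j^*}\le6\bar R_{j^*}^2+M^2r_Q^2 .$$
Lemma 1 now gives $R_{\hat\jmath}=O_P(r_Q)$. The same argument gives $R=O_P(r_g)$ for the selected propensity learner. There the weight $g_0$ is replaced by $1$, and the score is $-2(A-g_0)t$.

Apply Lemma 2 to each of the finitely many learners, with $\lambda$ a large multiple of $r_Q$ or $r_g$. This bounds the first two terms of (4) by
$$O_P\{(r_Q+r_g)(N^{-1/2}+h^{-1})\}=o_P(N^{-1/2})+O_P(r_Qr_g).$$
The third term is zero, and the fourth is $O_P(r_Qr_g)$. Since $r_Qr_g\asymp N^{-\rho_J}$, Theorem 1 follows. ∎

## APPENDIX B. Proof of Theorem 2

It suffices to treat $J=1$ and $J=2$, because a library can be enlarged by repeating learners. Throughout, $N$ is sufficiently large.

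Let $\ell=\lfloor d/2\rfloor$ and $n'=2\lceil n/(2\ell)\rceil$, so that $N\le n'\le4N$. We construct a base sample of size $n'$ whose dependency graph is a matching. Repeating each base observation $\ell$ times and keeping the first $n$ entries gives a sample with $|\Omega_i|\le d$. Any estimator computed from that sample is an estimator computed from the base sample.

### B.1 Marginal laws

Put $\kappa=\eta=1/32$, $c_1=1/20$ and $\sigma^2=1/(64\log N)$. Define an integer $B$ and numbers $m_0,a,b$ by $m_0=B/\sigma^2$, $a=c_1m_0^{-\beta}/\sigma$, and
$$
\begin{aligned}
J=1:&\qquad B=\lceil\sigma N^{1-\alpha}\rceil,&b&=c_1N^{-\alpha}/\sigma,\\
J=2:&\qquad B=\lceil\sigma^2(N/\sigma)^{1/(1+\gamma)}\rceil,&b&=c_1m_0^{-\alpha}/\sigma .
\end{aligned}
$$
Both $B$ and $k=\kappa n'/B$ grow at least as fast as a positive power of $N$. For large $N$ we have $B\le N$ and $a,b\le1/2$. The quantity $ab\sigma^2$ has order $\sigma^\beta N^{-\rho_1}$ when $J=1$, and order $(\sigma/N)^{\rho_2}$ when $J=2$. Thus
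$$\Delta:=\kappa ab\sigma^2\ge c\,N^{-\rho_J}/\sqrt{\log N}. \tag{11}$$

The covariate is $W=(p,z)$, consisting of a cell $p\in\{0,\dots,B\}$ and a sign $z\in\{-1,1\}$. Write $x=(z,A,Y)$. Let $\nu$ be the six-point law under which $z$ is uniform and, independently, $(A,Y)$ equals $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1/2$, $1/4$, $1/4$. The functions $z$, $u_A=2A-1$ and $u_Y=A(2Y-1)$ are centered and orthogonal under $\nu$.

Let $\theta\in[-1/4,1/4]^B$ and $u=z+a'u_A+b'u_Y$, with $a'\in\{0,a\}$ and $b'\in\{0,b\}$. Then $|u|\le2$. Define
$$P_{\theta,u}(p,x)=\frac\kappa B\{1+\theta_pu(x)\}\nu(x)\quad(p\ge1),\qquad P_{\theta,u}(0,x)=(1-\kappa)\nu(x).$$
Since $Y=0$ whenever $A=0$, the ATE equals $\psi_0$. Both nuisance functions equal $1/2$ on cell $0$. On the other cells,
$$g_0(p,z)=\frac12+\frac{a'\theta_p}{2(1+\theta_pz)},\qquad Q_0(p,z)=\frac12+\frac{b'\theta_p}{2(1+\theta_pz+a'\theta_p)}. \tag{12}$$
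In particular $1/4\le g_0\le3/4$. Averaging $Q_0$ over $W$ gives
$$\psi_0=\frac12+\frac{\kappa b'}{2B}\sum_{p=1}^B\Big\{\theta_p-\frac{a'\theta_p^2}2\sum_{z=\pm1}\frac1{1+\theta_pz+a'\theta_p}\Big\}. \tag{13}$$

Hypothesis 1 uses $u_1=z+au_A+bu_Y$. Hypothesis 0 uses $u_0=u_1-\zeta u_*$, where
$$(\zeta,u_*)=\begin{cases}(a,u_A)&\text{if }J=2\text{ and }\beta>\alpha,\\(b,u_Y)&\text{otherwise.}\end{cases}$$
Thus $a'b'=0$ under hypothesis 0. In every case, the choice of $B$ ensures
$$t:=k\sigma^2\zeta/\eta\le4c_1=1/5. \tag{14}$$

Under both hypotheses, let the $\theta_p$ be independent $N(0,\sigma^2)$ variables conditioned on $|\theta_p|\le1/4$. Define the event
$$\mathcal G=\Big\{\frac{\sigma^2}2\le\frac1B\sum_p\theta_p^2\le2\sigma^2,\quad\Big|\frac1B\sum_p\theta_p\Big|\le\frac{a\sigma^2}{12}\Big\}.$$
Its probability tends to one by Chebyshev's inequality. For the second condition, this uses $Ba^2\sigma^2=c_1^2\sigma^2m_0^{1-2\beta}\to\infty$. The denominators in (13) are at most $3/2$. Hence on $\mathcal G$,
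$$\psi_0\ge\tfrac12-\tfrac\Delta{24}\ \text{ under hypothesis 0},\qquad\psi_0\le\tfrac12-\tfrac\Delta8\ \text{ under hypothesis 1}. \tag{15}$$

### B.2 The learners

Given $m$ observations, set $\hat\theta=0$ if $m\le m_0$. Otherwise let $\hat\theta_p$ be
$$\frac B{\kappa m}\sum_iI\{p_i=p\}\,z_i,$$
truncated to $[-1/4,1/4]$. The untruncated statistic has mean $\theta_p$. By (2), its mean squared error is at most $2B/(\kappa m)$ for $m\le N$, under any admissible graph. So for $\theta\in\mathcal G$,
$$\frac\kappa B\sum_p\mathbb E(\hat\theta_p-\theta_p)^2\le2\sigma^2\min(1,m_0/m).$$

The functions in (12) are Lipschitz in $\theta_p$, with constants $2a$ and $2b$ respectively. Also $\min(1,y)\le y^{2\beta}$ for all $y>0$, and likewise with $\alpha$. Substituting $\hat\theta$ into (12), with the correct $(a',b')$, therefore gives mean squared errors at most $8c_1^2m^{-2\beta}$ for $g_0$ and, when $J=2$, at most $8c_1^2m^{-2\alpha}$ for $Q_0$.

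For $J=2$, let $\mathcal L$ consist of these substitution learners for $u_0$ and for $u_1$.

For $J=1$, the propensity formula is the same under both hypotheses, and we use its substitution learner. The outcome learner is the constant $1/2$. Its squared error is at most $8b^2\sigma^2=8c_1^2N^{-2\alpha}\le m^{-2\alpha}$.

In both cases, every law with an admissible graph and marginal $P_{\theta,u_j}$, where $\theta\in\mathcal G$, belongs to $\mathcal M(\mathcal L)$.

### B.3 Hidden pairs

Put $v=(u_0+u_1)/2$, and write $f^{\otimes2}(x,x')=f(x)f(x')$. Define
$$\Gamma_0=1+\tfrac t2(v+u_*)^{\otimes2},\qquad\Gamma_1=1+\tfrac t2(v-u_*)^{\otimes2}.$$
Since $|v\pm u_*|\le3$, (14) gives $0\le\Gamma_j\le2$. Each $\Gamma_j$ is a positive semidefinite kernel. It is also a probability density with respect to $\nu\otimes\nu$, with both marginals equal to $\nu$. Expanding the squares gives the key identity
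$$\sigma^2u_0^{\otimes2}+\frac\eta k\Gamma_0=\sigma^2u_1^{\otimes2}+\frac\eta k\Gamma_1. \tag{16}$$

Under hypothesis $j$ and given $\theta$, generate $n'/2$ independent pairs of observations as follows.

1. With probability $\kappa\eta$, put both in one uniformly chosen cell $p\ge1$, and draw $(x,x')$ from $\Gamma_j\,d(\nu\otimes\nu)$.

2. With probability $2\kappa(1-\eta)$, put one of the two, chosen at random, in a uniform cell $p\ge1$. Draw its $x$ from $(1-\eta)^{-1}(1-\eta+\theta_pu_j)\,d\nu$. Put the other in cell $0$.

3. Otherwise, put both in cell $0$.

Observations in cell $0$ receive independent draws from $\nu$. Each observation then has law $P_{\theta,u_j}$. Finally, permute the $n'$ observations uniformly at random. Given $\theta$ and the permutation, the dependency graph is a matching.

Let $\bar P_j$ be the law of the base sample after averaging over $\theta$ and the permutation.

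### B.4 The two mixtures are close

**Lemma 3.** $\mathrm{TV}(\bar P_0,\bar P_1)\le1/8+o(1)$.

The proof uses the classical formal correspondence between Poisson clusters of size at most two and Poisson counts with Gaussian intensity [Kemp and Kemp, 1966; Milne and Westcott, 1972]. A Gaussian intensity can be negative, so we must bound the resulting error.

*Proof.* Let $M(p,x)$, for $p\ge1$, count the observations equal to $(p,x)$. Given these counts, the base sample has the same law under both hypotheses. It suffices to compare the laws of the counts.

The number of pairs of types 1 and 2 is binomial, with success probability at most $2\kappa$. A binomial law with success probability $\pi$ is within total variation distance $\pi$ of the Poisson law with the same mean [Barbour and Hall, 1984]. Replace this number by a Poisson variable under both hypotheses, at a total cost of at most $4\kappa=1/8$.

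The cells are now independent and identically distributed. Given $\theta_p$, cell $p$ receives independent Poisson processes of single points, with intensity $k(1-\eta+\theta_pu_j)\,d\nu$, and of pairs, with intensity $(\eta k/2)\Gamma_j\,d(\nu\otimes\nu)$. Its counts have generating function
$$\mathbb E\Big[\prod_x\{1+f(x)\}^{M(p,x)}\,\Big|\,\theta_p\Big]=\exp\Big\{k\int(1+\theta_pu_j)f\,d\nu+\frac{\eta k}2\iint f^{\otimes2}\,\Gamma_j\,d\nu\,d\nu\Big\}. \tag{17}$$

For a real function $\mu$ on the six values of $x$, let $\Pi(\mu)$ be the signed measure on count vectors with weights
$$\prod_xe^{-k\nu(x)\mu(x)}\frac{\{k\nu(x)\mu(x)\}^{M_x}}{M_x!}.$$
Its generating function is $\exp(k\int\mu f\,d\nu)$, and its $\ell_1$ norm is $\exp(2k\int\mu_-\,d\nu)$. It is a probability law when $\mu\ge0$.

Let $\xi_j$ be a centered Gaussian vector with covariance $(\eta/k)\Gamma_j$, independent of $\theta_p$. Put $\mu_j=1+\theta_pu_j+\xi_j$. The mixture $\mathbb E[\Pi(\mu_j)\mid\theta_p]$ converges in $\ell_1$ and has generating function (17). It is therefore exactly the conditional law of the counts.

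Because $1+\theta_pu_j\ge1/2$, the function $\mu_j$ can take a negative value only if $\|\xi_j\|_\infty>1/2$. Hence
$$\|\Pi(\mu_j)-\Pi((\mu_j)_+)\|_1\le2e^{2k\|\xi_j\|_\infty}I\{\|\xi_j\|_\infty>1/2\}\le2\sum_xe^{4k|\xi_j(x)|-k}.$$
Each $\xi_j(x)$ has variance at most $2\eta/k$. The right side thus has expectation at most $24e^{(16\eta-1)k}=24e^{-k/2}$.

Next, in the probability mixture $\mathbb E\,\Pi((\mu_j)_+)$, replace $\theta_p$ by an unconditioned $N(0,\sigma^2)$ variable. This costs at most $2e^{-1/(32\sigma^2)}=2N^{-2}$ in total variation. After the replacement, $\mu_0$ and $\mu_1$ are Gaussian vectors with mean $1$. By (16) they have the same covariance, so the two mixtures coincide.

Adding the errors over the $B$ cells,
$$\mathrm{TV}(\bar P_0,\bar P_1)\le\tfrac18+B\,(24e^{-k/2}+4N^{-2})=\tfrac18+o(1).\qquad∎$$

To finish, take any estimator $\hat\psi$, and decide for hypothesis 1 when $\hat\psi\le1/2-\Delta/12$. By Lemma 3, the two error probabilities of this test sum to at least $7/8-o(1)$. By (15), an error on $\mathcal G$ implies $|\hat\psi-\psi_0|\ge\Delta/24$. So for some $j$, some $\theta\in\mathcal G$ and some fixed permutation, this inequality holds with probability at least $7/16-o(1)>1/3$. The corresponding law belongs to $\mathcal M(\mathcal L)$ by section B.2. The bound (11) completes the proof of Theorem 2. ∎

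## APPENDIX C. Proof of Corollary 3

A sum of $n$ uniformly bounded variables is asymptotically normal if its dependency graph has bounded degree and its variance is of order $n$ [Baldi and Rinott, 1989]. With Theorem 1, this gives $\sqrt n(\psi_n-\psi_0)/\sigma_{0n}\Rightarrow N(0,1)$. Appendix A also gives $\|\hat D-D\|_n=o_P(1)$.

Part 1 follows from $\sigma_{0n}^2\le d\,P_0D^2$ and $P_n\hat D^2=P_0D^2+o_P(1)$.

For part 2, let $V_0(E)=n^{-1}\sum_{(i,j)\in E}\mathbb E\,D(O_i)D(O_j)$. Let $E$ range over the sets $\tau$ and $\tau'\setminus\tau$ with $\tau,\tau'\in\mathcal T$. Each has at most $d$ pairs in any row or column. Replacing $\hat D$ by $D$ therefore changes every $V_n(E)$ by at most
$$d\,\|\hat D-D\|_n(\|\hat D\|_n+\|D\|_n)=o_P(1).$$

For fixed $E$, the bounded products $D(O_i)D(O_j)$ have a dependency graph of degree at most $4d^2$. They split into at most $4d^2+1$ classes of independent variables. Apply Hoeffding's inequality in each class and take a union bound over $E$. Since $\log|\mathcal T|=o(n)$, we obtain
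$$\max_E|V_n(E)-V_0(E)|=o_P(1).$$

Let $\tau_0\in\mathcal T$ be a dependency graph. Then $V_0(\tau'\setminus\tau_0)=0$ for all $\tau'$. The criterion is thus $o_P(1)$ at $\tau_0$, and hence also at its minimizer $\tau_n$. In particular $V_0(\tau_0\setminus\tau_n)=o_P(1)$. Covariances vanish outside $\tau_0$, so
$$V_n(\tau_n)=V_0(\tau_n)+o_P(1)=\sigma_{0n}^2-V_0(\tau_0\setminus\tau_n)+o_P(1)=\sigma_{0n}^2+o_P(1).$$
The coverage statement follows from Slutsky's lemma. ∎
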